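\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}

\title{On the Skewness and Concentration of the Beta Normal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The beta normal distribution with shape parameters $\alpha>\beta$ is usually described as positively skewed. We ask when its density leans to the right at every height, in the sense that it is unimodal and the midpoints of its horizontal chords move to the right as the chords descend. For fixed $\alpha+\beta$, this holds for all $\alpha>\beta$ if, and only if, $\alpha+\beta\ge(\pi^2+8\pi-32)/(6\pi-16)\approx1.0536$. In this range, with $\alpha+\beta$ fixed, the distribution also becomes strictly less concentrated as $|\alpha-\beta|$ grows. Consequently, every normal order statistic above the middle rank satisfies mode $<$ median $<$ mean and has positive odd central moments of all orders from three on. Moreover, for every sample size, the variances and entropies of the normal order statistics increase from the middle rank to the extremes. For small parameters the usual description is false: if $\alpha/\beta\in(1,9]$ is fixed and $\beta$ is small enough, the third central moment is negative.
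\end{abstract}

\begin{center}\small
\textbf{Keywords}\\ \medskip
Beta normal distribution, normal order statistics, skewness, mode--median--mean inequality, peakedness, Shannon entropy.
\end{center}

\section{Introduction}

Let $\phi$ and $\Phi$ be the standard normal density and distribution functions. Up to location and scale, the beta normal (BN) distribution of Eugene, Lee and Famoye~\cite{eugene} has density
\begin{equation}\label{pdf}
f(x)=\frac{1}{\mathrm{B}(\alpha,\beta)}\,\Phi(x)^{\alpha-1}\,[1-\Phi(x)]^{\beta-1}\,\phi(x),\qquad x\in\mathbb{R},
\end{equation}
where $\alpha,\beta>0$. We denote it by $\mathrm{BN}(\alpha,\beta)$. The $j$th smallest of $n$ independent standard normal variables, $X_{j:n}$, has the $\mathrm{BN}(j,n+1-j)$ distribution. Reflection about the origin interchanges $\alpha$ and $\beta$.

R\^ego, Cintra and Cordeiro~\cite{rego} studied the shape of~(\ref{pdf}) and found the exact value $\alpha=\beta=1-\pi/4$ at which the symmetric density becomes bimodal. They also state that the skewness has the sign of $\alpha-\beta$, and they plot moment and quantile measures of skewness. This sign rule is not obvious. For $\alpha>\beta$ the underlying beta distribution is skewed to the \emph{left}~\cite{arab}, so the rule says that the map $\Phi^{-1}$ reverses the direction. We shall see that the rule fails when both parameters are small. It is then natural to ask whether the direction of asymmetry has an exact critical value, as bimodality does.

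We pose the question for the whole graph of the density. Suppose that $f$ has exactly one critical point $m$. For each $t>0$ there is a unique number $M(t)\in(m-t,m+t)$ such that
\[
f(M(t)-t)=f(M(t)+t).
\]
It is the midpoint of the horizontal chord of length $2t$. We say that $f$ \emph{leans to the right} if it has exactly one critical point and $M$ is strictly increasing. Comparing the two sides of a density at equal heights is a classical idea; see~\cite{runnenburg,critchley}. We prove that all BN densities with $\alpha>\beta$ and a given sum $s=\alpha+\beta$ lean to the right if, and only if,
\begin{equation}\label{sstar}
s\ge s^*=\frac{\pi^2+8\pi-32}{6\pi-16}\approx1.0536.
\end{equation}
Order statistics have $s=n+1$, so they all satisfy~(\ref{sstar}).

The closest result that we know is that of Kovchegov, Negr\'on, Pertel and Wang~\cite[Theorem~2.14]{knpw}. They prove that skew normal distributions with positive shape parameter, among them $\mathrm{BN}(2,1)$, are truly positively skewed in the sense of~\cite{kovchegov}. Their argument rests on the positivity of $\psi=(\log\Phi)'''$, which goes back to Sampford~\cite{sampford}. Since
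\[
(\log f)'''(x)=(\alpha-1)\psi(x)-(\beta-1)\psi(-x),
\]
it also applies when $\alpha\ge1\ge\beta$, and hence to the sample maximum. It does not apply to any rank $1<j<n$, because $(\log f)'''$ then takes both signs. For the uniform and logistic parents, mode--median--mean inequalities are given in~\cite{arab,runnenburg} and~\cite{lyon}, respectively.

Our second result concerns spread. For fixed $s\ge s^*$, increasing $|\alpha-\beta|$ makes the distribution less peaked in the sense of Birnbaum~\cite{birnbaum}, about suitable centers. In particular, the variance of $X_{j:n}$ increases strictly with $|j-(n+1)/2|$. The dependence of such variances on the rank was considered by David and Groeneveld~\cite{david}. For the normal parent there are variance bounds~\cite{boucheron} and accurate numerical values~\cite{wu}, but we know of no earlier proof of this ordering for all $n$. It does not follow from symmetry and log-concavity of the parent, since the uniform distribution gives the opposite ordering.

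Section~2 establishes two inequalities for the logit of $\Phi$. Section~3 derives the threshold~(\ref{sstar}), its consequences for the usual skewness measures, and the sign reversal. Sections~4--6 treat the motion of the quantiles, concentration, and measures of spread. The threshold is sharp for leaning to the right; we do not claim that it is sharp for the individual skewness measures or for concentration.

\section{Logit Function}

Throughout, we put
\[
s=\alpha+\beta,\qquad c=1-\frac s2,\qquad \theta=\frac{\alpha-\beta}{2},
\]
so that $|\theta|<s/2$. Condition~(\ref{sstar}) reads
\[
c\le c^*=\frac{\pi(4-\pi)}{4(3\pi-8)}\approx0.4732.
\]
Define
\[
L=\log\frac{\Phi}{1-\Phi},\qquad H=L'=\frac{\phi}{\Phi(1-\Phi)},\qquad q=\frac{H''}{H}.
\]
The function $L$ is odd, while $H$ and $q$ are even. The density~(\ref{pdf}) is proportional to $\phi\,[\Phi(1-\Phi)]^{-c}e^{\theta L}$. Hence $V=-\log f$ satisfies
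\begin{equation}\label{score}
V'=U-\theta H=H\,(\lambda-\theta),\qquad\text{where}\quad U=x-c(2\Phi-1)H,\quad \lambda=\frac UH.
\end{equation}
Both $U$ and $\lambda$ are odd. The Wronskian
\begin{equation}\label{w}
w=U'H-UH'=H^2\lambda'=H-xH'-2c\,\phi H^2
\end{equation}
is even and does not depend on $\theta$. Since $w'=U''H-UH''$, we have
\begin{equation}\label{third}
V'''=qV'+\frac{w'}{H}.
\end{equation}
The aim of this section is to show that $q$ and, for $c\le c^*$, also $w$ decrease on $(0,\infty)$.

\subsection{Laplace Representation}

Let
\[
g(y)=\int_0^1\frac{e^{-yt^2}}{1+t^2}\dd t,\qquad y\in\mathbb{R}.
\]
With $y=x^2/2$, we have $\Phi(1-\Phi)=e^{-y}g(y)/\pi$. This identity of Owen~\cite{owen} is verified by differentiating in $x$ and comparing the values at zero. It gives
\[
2\phi H=e^{-y}/g\qquad\text{and}\qquad H'/H=-xg'/g,
\]
where primes on $g$ refer to $y$. Differentiating the relation $H'/H=-x+(2\Phi-1)H$ yields $q=2\phi H-1+xH'/H+2(H'/H)^2$. Therefore
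\begin{equation}\label{qN}
q=\frac{N(y)}{g(y)^2},\qquad N=e^{-y}g-g^2-2ygg'+4y(g')^2.
\end{equation}
Similarly, differentiating~(\ref{w}) gives
\begin{equation}\label{wprime}
w'=-xH\,(q-ck),\qquad k=\frac{e^{-y}(g+2g')}{g^2}.
\end{equation}
From $g(0)=\pi/4$ and $g'(0)=\pi/4-1$ we obtain
\begin{equation}\label{zero}
q(0)=\frac4\pi-1,\qquad k(0)=\frac{4(3\pi-8)}{\pi^2},\qquad c^*=\frac{q(0)}{k(0)}.
\end{equation}

We now express the terms of these formulas as transforms $\mathcal{L}[G](y)=\int_0^2e^{-yu}G(u)\dd u$. Write $g^2$ and $(g')^2$ as integrals over the unit square and use the coordinates $(t_1,t_2)=\sqrt u\,(\cos\vartheta,\sin\vartheta)$. Let $\vartheta_0=0$ for $u\le1$ and $\vartheta_0=\arctan\sqrt{u-1}$ for $u>1$. Since $t_1^2t_2^2=(1+t_1^2)(1+t_2^2)-(1+u)$, we find
\[
g^2=\mathcal{L}[A],\qquad -2gg'=\mathcal{L}[uA],\qquad (g')^2=\mathcal{L}[C],
\]
where
\[
A(u)=\int_{\vartheta_0}^{\pi/4}\frac{\mathrm{d}\vartheta}{1+u+u^2\sin^2\vartheta\cos^2\vartheta},
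\qquad C(u)=\frac\pi4-\vartheta_0-(1+u)A(u).
\]
Taking $\cot2\vartheta$ as the variable of integration gives
\[
A(u)=\frac{\zeta(u)}{(2+u)\sqrt{1+u}},\qquad
\zeta(u)=\begin{cases}\pi/2,&0\le u\le1,\\[1mm]
\arctan\left(\dfrac{2-u}{2+u}\sqrt{\dfrac{u+1}{u-1}}\right),&1<u\le2.\end{cases}
\]
On $(1,2)$, direct computation shows that
\begin{equation}\label{zeta}
\sin2\zeta=\frac{(4-u^2)\sqrt{u^2-1}}{u^3},\qquad
\zeta'=-\frac{3}{2u\sqrt{u^2-1}},\qquad
\zeta=\frac{\pi-3\arccos(1/u)}{2}.
\end{equation}

Put $D=(1+u)(2+u)$. Let $b(u)=1/(2u\sqrt{u-1})$ on $(1,2)$ and $b=0$ on $(0,1)$. Then
\[
\vartheta_0'=b,\qquad A'=-\frac{4+3u}{2D}\,A-\frac{3b}{D}.
\]
The substitution $u=1+t^2$ gives
\begin{equation}\label{kb}
e^{-y}g=\mathcal{L}[b],\qquad e^{-y}(g+2g')=\mathcal{L}[(3-2u)b].
\end{equation}
The functions $uA$ and $C$ are absolutely continuous and vanish at $0$ and $2$. Integrating by parts in~(\ref{qN}), we obtain $N=\mathcal{L}[\rho]$ with
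\begin{equation}\label{rho}
\rho=b-A+(uA)'+4C'=-3b-4A-(4+3u)A'=\frac{u^2A+6(2-u^2)\,b}{2D}.
\end{equation}

\subsection{Monotonicity}

We use Descartes' rule of signs for Laplace transforms~\cite[Part~V, Chapter~1]{polya}: if an integrable function $G$, nonzero almost everywhere, changes sign $i$ times, then $\mathcal{L}[G]$ has at most $i$ real zeros, counted with multiplicity. We also use the following elementary fact. If $G$ is positive before a point $u_0$ and negative after it, then
\begin{equation}\label{onechange}
\mathcal{L}[G](y)>e^{-yu_0}\mathcal{L}[G](0)\qquad\text{for }y>0.
\end{equation}

\begin{proposition}\label{prop.q}
The function $q$ is positive and strictly decreasing on $[0,\infty)$. Moreover, $H'>qL>0$ on $(0,\infty)$, and $L/H$ is strictly increasing on $\mathbb{R}$.
\end{proposition}

\begin{proof}
Fix $\gamma\le1$ and consider $\rho-\gamma A$. On $(0,1)$ it has the sign of the increasing function $u^2/(2D)-\gamma$. On $(1,2)$, put $u=1/\cos\omega$ with $0<\omega<\pi/3$. By~(\ref{zeta}) and~(\ref{rho}),
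\[
\tfrac23(2+u)\sqrt{1+u}\,(\rho-\gamma A)=\frac{\cos2\omega}{\sin\omega}+\Big(\frac\pi3-\omega\Big)[r(\omega)-\gamma],
\qquad r(\omega)=\frac{1}{2(1+\cos\omega)(1+2\cos\omega)}.
\]
The first term on the right has derivative $-\cos\omega\,(2+\sin^{-2}\omega)\le-5/3$, and
\[
0\le r'(\omega)=\frac{\sin\omega\,(3+4\cos\omega)}{2(1+\cos\omega)^2(1+2\cos\omega)^2}\le\frac7{18}.
\]
So the right side has derivative at most $-5/3+1+7\pi/54<0$, and it decreases from $+\infty$ to $-1/\sqrt3$. Thus $\rho-\gamma A$ changes sign at most twice on $(0,2)$, and exactly once if $\gamma=0$. It is negative near $u=2$, so its transform $N-\gamma g^2$ is negative for all sufficiently negative $y$.

Since $N(0)>0$, the only real zero of $N$ is negative. Hence $q>0$. Next, let $R=N/g^2$. From~(\ref{qN}),
\[
R(0)=q(0)<0.28,\qquad R'(0)=5q(0)^2+2q(0)-1<0.
\]
Suppose that $R'$ has a first positive zero $y_1$, and take $\gamma=R(y_1)<R(0)$. Then $N-\gamma g^2$ has a multiple zero at $y_1$. It is positive at $0$, so it also has a negative zero. This contradicts the rule of signs. Therefore $q$ is strictly decreasing.

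For $x>0$ we now have $H'(x)=\int_0^xqH>q(x)L(x)$. It follows that $(H^2-LH')'=H(H'-qL)>0$ on $(0,\infty)$. The function $H^2-LH'$ is even and positive at zero, so it is positive everywhere. This says that $(L/H)'>0$.
\end{proof}

\begin{proposition}\label{prop.w}
If $s\ge s^*$, then $w'<0$ on $(0,\infty)$ and $w(x)\to0$ as $x\to\infty$; in particular, $w>0$. If $s<s^*$, then $w'>0$ on some interval $(0,\varepsilon)$.
\end{proposition}

\begin{proof}
The last assertion follows from~(\ref{wprime}) and~(\ref{zero}). By~(\ref{kb}), (\ref{onechange}) and $k(0)>0$, the function $k$ is positive. To prove that $w'<0$ for all $c\le c^*$, it thus suffices to show that $q-c^*k>0$ for $x>0$.

We have $g^2(q-c^*k)=\mathcal{L}[G]$ with $G=\rho-c^*(3-2u)b$, and $\mathcal{L}[G](0)=0$ by~(\ref{zero}). On $(0,1)$, $G$ is positive. On $(1,2)$, we use~(\ref{zeta}), (\ref{rho}) and the factorization
\[
6(2-u^2)-(3-2u)D=-(u-1)(2-u)(2u+3)
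\]
to obtain
\[
\frac{2DG}{(u-1)(2-u)\,b}=\frac{2\zeta}{\sin2\zeta}-(2u+3)+(1-2c^*)\left(2u+9+\frac6{u-1}-\frac{12}{2-u}\right).
\]
Here $\zeta$ decreases from $\pi/2$ to $0$, and $1-2c^*>0$. So each of the three terms is decreasing in $u$, and their sum runs from $+\infty$ to $-\infty$. Hence $G$ changes sign exactly once, from positive to negative, and~(\ref{onechange}) gives $\mathcal{L}[G](y)>0$ for $y>0$.

Finally, the expansion of Mills' ratio gives $H=x+x^{-1}+O(x^{-3})$ as $x\to\infty$. Then $H'/H=-x+(2\Phi-1)H=x^{-1}+O(x^{-3})$, and $w=O(x^{-1})$ by~(\ref{w}).
\end{proof}

For $s\ge s^*$, it follows that $\lambda'>0$ and that $\lambda$ increases from $-s/2$ to $s/2$. By~(\ref{score}), $f$ then has exactly one critical point, its mode $m=\lambda^{-1}(\theta)$, which has the sign of $\theta$.

\section{Skewness}

To compare the two sides of the density about a point $a$, let
\[
d_a(t)=f(a+t)-f(a-t),\qquad
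\Theta(a,t)=\frac{\int_{a-t}^{a+t}U}{\int_{a-t}^{a+t}H}\qquad(t>0).
\]
We extend $\Theta$ continuously by $\Theta(a,0)=\lambda(a)$. By~(\ref{score}),
\begin{equation}\label{chord}
V(a+t)-V(a-t)=[\Theta(a,t)-\theta]\int_{a-t}^{a+t}H,
\end{equation}
so $d_a(t)$ has the sign of $\theta-\Theta(a,t)$. The inequalities of Section~2 control $\Theta$ through a Sturm comparison.

\begin{proposition}\label{prop.Theta}
Let $s\ge s^*$ and $a>0$. Then $\partial\Theta(a,t)/\partial t<0$ for $t>0$, and $\Theta(a,t)\to0$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Since $U$ is odd and grows at most linearly, the numerator of $\Theta$ is $O(t)$. The denominator is asymptotic to $t^2$, which gives the limit.

Put $x_1=a-t$ and $x_2=a+t$, so that $|x_1|<x_2$. We must show that
\[
\Delta=[H(x_1)+H(x_2)]\int_{x_1}^{x_2}U-[U(x_1)+U(x_2)]\int_{x_1}^{x_2}H
\]
is positive. Using $U=\lambda H$ and $\lambda'=w/H^2$, and changing the order of integration, we get
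\begin{equation}\label{Delta}
\Delta=\int_{x_1}^{x_2}H(x)\left[H(x_1)\int_{x_1}^x\frac{w}{H^2}-H(x_2)\int_x^{x_2}\frac{w}{H^2}\right]\mathrm{d}x
=\int_{x_1}^{x_2}\frac{wK}{H^2},
\end{equation}
where
\[
K(x)=H(x_1)L(x_2)+H(x_2)L(x_1)-[H(x_1)+H(x_2)]L(x).
\]
By Proposition~\ref{prop.w}, $w(x)=\int_{|x|}^\infty|w'|$. Therefore
\[
\Delta=\int_0^\infty|w'(r)|\,J(r)\dd r,\qquad J(r)=\int_{[x_1,x_2]\cap[-r,r]}\frac{K}{H^2}.
\]
It suffices to prove that $J>0$ on $[x_2,\infty)$ and $J\ge0$ on $[0,x_2]$.

For $r\ge x_2$, the second equality in~(\ref{Delta}), with $w$ replaced by $1$, gives $J(r)=\int_0^{2t}(u_1-u_2)\dd\tau$, where
\[
u_1(\tau)=H(x_1)H(x_1+\tau)\int_{x_1}^{x_1+\tau}H^{-2},\qquad
u_2(\tau)=H(x_2)H(x_2-\tau)\int_{x_2-\tau}^{x_2}H^{-2}.
\]
These functions are positive on $(0,2t]$ and satisfy
\[
u_1''=q(x_1+\tau)u_1,\qquad u_2''=q(x_2-\tau)u_2,\qquad u_i(0)=0,\quad u_i'(0)=1,\qquad u_1(2t)=u_2(2t).
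\]
Their Wronskian $\Omega=u_1'u_2-u_1u_2'$ vanishes at zero, and $\Omega'=[q(x_1+\tau)-q(x_2-\tau)]u_1u_2$. Since $(x_2-\tau)^2-(x_1+\tau)^2=4a(t-\tau)$, Proposition~\ref{prop.q} shows that $\Omega$ increases strictly on $(0,t)$ and decreases strictly on $(t,2t)$. Thus $(u_1/u_2)'$ is initially positive and changes sign at most once. The ratio $u_1/u_2$ tends to $1$ at both ends of $(0,2t)$, so it exceeds $1$ inside. Hence $J(r)>0$.

Now let $r\le|x_1|$. If $x_1\ge0$, then $J(r)=0$. If $x_1<0$, then
\[
J(r)=2H(x_1)H(x_2)\left[\frac{L(x_2)}{H(x_2)}-\frac{L(|x_1|)}{H(|x_1|)}\right]\int_0^rH^{-2}\ge0,
\]
because $L/H$ is increasing. Finally, on $(|x_1|,x_2)$ we have $J'=K/H^2$, and $K$ is decreasing. So the minimum of $J$ on $[|x_1|,x_2]$ is attained at an endpoint, where $J\ge0$.
\end{proof}

We can now answer the question raised in the Introduction.

\begin{proposition}\label{prop.main}
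\textup{(i)} Let $\alpha+\beta\ge s^*$ and $\alpha>\beta$. Then $f$ leans to the right. More precisely, $M'>0$, and $M$ maps $(0,\infty)$ onto $(m,\infty)$. For $a\le m$, $d_a$ is positive on $(0,\infty)$. For $a>m$, $d_a$ is negative on $(0,T(a))$ and positive on $(T(a),\infty)$, where $T=M^{-1}$.

\textup{(ii)} Fix $\alpha+\beta<s^*$. If $\alpha-\beta>0$ is sufficiently small, then $f$ does not lean to the right.
\end{proposition}

\begin{proof}
(i) Here $\theta>0$ and $m>0$. For $a>0$, the function $\Theta(a,\cdot)$ decreases strictly from $\lambda(a)$ to $0$. For $a\le0$, we have $\Theta(a,t)=-\Theta(-a,t)\le0$. Also, $\lambda(a)>\theta$ exactly when $a>m$. By~(\ref{chord}), $d_a$ therefore has the stated signs, with $T(a)$ the unique solution of $\Theta(a,T(a))=\theta$. It follows that $M$ is a bijection from $(0,\infty)$ onto $(m,\infty)$ with inverse $T$. At $a=M(t)$, the left side of~(\ref{chord}) has $a$-derivative $V'(a+t)-V'(a-t)>0$. Its $t$-derivative is negative by Proposition~\ref{prop.Theta}. The implicit function theorem gives $M'(t)>0$.

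(ii) Note that $w(0)=H(0)(1-4c/\pi)$. If $c>\pi/4$, then $\lambda'(0)<0$. Since $\lambda$ is odd with limits $\pm s/2$ at $\pm\infty$, the equation $\lambda=\theta$ has at least three solutions for small $\theta$. So $f$ has more than one critical point.

If $c^*<c\le\pi/4$, then $w'$ and $w$ are positive on some $(0,\varepsilon)$, by Proposition~\ref{prop.w}. Every small $\theta>0$ thus equals $\lambda(m)$ for some $m\in(0,\varepsilon)$. At this critical point,~(\ref{third}) gives $V'''(m)=w'(m)/H(m)>0$. Hence $f(m+t)<f(m-t)$ for small $t>0$. If $m$ is the only critical point, this means that $M(t)<m=M(0+)$, so $M$ is not increasing.
\end{proof}

The value $c=\pi/4$ in this proof corresponds to the bimodality threshold of~\cite{rego}. That threshold is the point where $w(0)$ changes sign, and $s^*$ is the point where $w''(0)$ does.

\subsection{Skewness Measures}

Let $X\sim\mathrm{BN}(\alpha,\beta)$ have quantile function $Q$. For $p\ge1$, let $\nu_p$ minimize $\E|X-a|^p$ over $a$. Thus $\nu_1$ is the median and $\nu_2$ is the mean. The passage from a single sign change of $d_a$ to inequalities between such quantities is classical~\cite{vanzwet,macgillivray,kovchegov}; we include the short argument.

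\begin{proposition}\label{prop.measures}
Let $\alpha+\beta\ge s^*$ and $\alpha>\beta$. Then:
\begin{enumerate}
\item[(i)] $m<\nu_1$, and $\nu_p$ is strictly increasing in $p\ge1$; in particular, mode $<$ median $<$ mean;
\item[(ii)] $\E(X-\E X)^{2i+1}>0$ for $i=1,2,\ldots$;
\item[(iii)] $Q(u)+Q(1-u)>2Q(1/2)$ for $0<u<1/2$; in particular, the Bowley skewness is positive.
\end{enumerate}
These statements hold for $X_{j:n}$ whenever $j>(n+1)/2$.
\end{proposition}

\begin{proof}
The point $\nu_p$ is the zero of the strictly decreasing function
\[
a\longmapsto\E\big[\mathrm{sign}(X-a)\,|X-a|^{p-1}\big]=\int_0^\infty t^{p-1}d_a(t)\dd t.
\]
This function is positive at $m$, so $\nu_p>m$. For $a=\nu_p$ and $p'>p$, Proposition~\ref{prop.main} gives
\[
\int_0^\infty t^{p'-1}d_a(t)\dd t=\int_0^\infty\big[t^{p'-p}-T(a)^{p'-p}\big]\,t^{p-1}d_a(t)\dd t>0.
\]
This proves (i), and the choice $p=2$, $p'=2i+2$ proves (ii). For $a=\nu_1$, the function $d_a$ has integral zero and changes sign once, from negative to positive. Hence $\Pr(X>a+r)-\Pr(X<a-r)=\int_r^\infty d_a>0$ for all $r>0$. Taking $r=a-Q(u)$ gives (iii).
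\end{proof}

Statement (i) is true positive skewness in the terminology of~\cite{kovchegov,knpw}.

\subsection{Sign Reversal}

Some restriction on the parameters is needed even for the sign of the third central moment.

\begin{proposition}\label{prop.reversal}
Fix the ratio $\alpha/\beta\in(1,9]$. For all sufficiently small $\beta$, the $\mathrm{BN}(\alpha,\beta)$ distribution has negative third central moment.
\end{proposition}

\begin{proof}
Write $\alpha=\kappa^2\beta$ with $1<\kappa\le3$. The density of $\sqrt{\alpha/2}\,X$ at $y$ is proportional to
\[
\sqrt{\alpha/2}\;H(x)\,\Phi(x)^\alpha[1-\Phi(x)]^\beta,\qquad x=y\sqrt{2/\alpha}.
\]
As $\beta\to0$, this tends to $|y|e^{-y^2}$ for $y<0$ and to $ye^{-y^2/\kappa^2}$ for $y>0$. We have $H(x)=O(1+|x|)$ and $\Phi(-|x|)\le e^{-x^2/2}$. So for $\alpha\le1$ the expression is dominated by a constant multiple of $(1+|y|)e^{-y^2/\kappa^2}$. Hence the $i$th moment of $\sqrt{\alpha/2}\,X$ tends to
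\[
\Gamma\Big(1+\frac i2\Big)\,\frac{\kappa^{i+2}+(-1)^i}{\kappa^2+1}.
\]
With $z=\kappa+1/\kappa$, the third central moment therefore tends to
\begin{multline*}
\frac{\sqrt\pi}{4(\kappa^2+1)^3}\Big[3(\kappa^5-1)(\kappa^2+1)^2-6(\kappa^3-1)(\kappa^4+1)(\kappa^2+1)+\pi(\kappa^3-1)^3\Big]\\
=\frac{\sqrt\pi\,\kappa^4(\kappa-1)}{4(\kappa^2+1)^3}\Big[(\pi-3)(z-2)(z+1)^3-3(z+2)\Big].
\end{multline*}
On $2<z\le10/3$, the increasing function $(z-2)(z+1)^3/(z+2)$ is at most $2197/108<21$. Since $\pi-3<1/7$, the limit is negative.
\end{proof}

Thus the sign rule stated in~\cite{rego} does not hold on the whole parameter space. The skewness vanishes at $\alpha=\beta$, so for small $\beta$ it is not an increasing function of $\alpha$ either.

\section{Quantile Velocity}

From now on, $s\ge s^*$ is fixed and $\theta$ varies. We add the subscript $\theta$ when needed. Let $F$ be the distribution function of~(\ref{pdf}) and let $\ell=\E L(X)$. Since $\partial f/\partial\theta=(L-\ell)f$, the quantile located at $x$ moves with velocity
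\begin{equation}\label{v}
v(x)=-\frac{1}{f(x)}\frac{\partial F(x)}{\partial\theta}=\frac1{f(x)}\int_x^\infty(L-\ell)f.
\end{equation}
It is positive because $L$ is strictly increasing. Moreover, $fv\to0$ at $\pm\infty$, and
\begin{equation}\label{vode}
v'=V'v-(L-\ell).
\end{equation}
The next result says that, about any point at or beyond the mode, a quantile on the right moves faster than its mirror image.

\begin{proposition}\label{prop.v}
Let $s\ge s^*$ and $\theta>0$. Then $v$ is strictly increasing on $[m,\infty)$, and $v(a+r)>v(a-r)$ for all $a\ge m$ and $r>0$.
\end{proposition}

\begin{proof}
Since $m>0$ and $H$ increases with $|x|$, we have $H(m+r)>H(m-r)$. So $L(m+r)+L(m-r)$ increases strictly with $r$, and $L(m+r)-L(m)>L(m)-L(m-r)>0$. Also $f(m+r)>f(m-r)$, by Proposition~\ref{prop.main}. Multiplying these inequalities and integrating over $r>0$ gives $\ell>L(m)$.

On $(m,\infty)$, the function $V'=H(\lambda-\theta)$ is positive and increasing, and $V'''<qV'$ by~(\ref{third}). By Proposition~\ref{prop.q},
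\[
\big(HV'-[L-L(m)]V''\big)'=H'V'-[L-L(m)]V'''>V'\big(H'-q[L-L(m)]\big)>0.
\]
The differentiated expression vanishes at $m$, so it is positive on $(m,\infty)$. This means that $[L-L(m)]/V'$ is increasing there. Hence
\[
\eta=\frac{L-\ell}{V'}=\frac{L-L(m)}{V'}-\frac{\ell-L(m)}{V'}
\]
is strictly increasing on $(m,\infty)$. By~(\ref{v}), $v(x)=f(x)^{-1}\int_x^\infty\eta\,|f'|>\eta(x)$ for $x>m$. Then~(\ref{vode}) gives $v'=V'(v-\eta)>0$, which is the first assertion.

Next, let $S(r)=V'(m+r)+V'(m-r)$. The function $w'/H$ is odd and negative on $(0,\infty)$, so its integral over $[m-r,m+r]$ is negative. For $t>0$ we also have $q(m-t)>q(m+t)$ and $V'(m-t)<0$. Therefore~(\ref{third}) yields
\begin{equation}\label{S}
S'(r)=\int_{m-r}^{m+r}V'''<\int_0^rq(m+t)\,S(t)\dd t.
\end{equation}
We have $S(0)=S'(0)=0$ and $S''(0)=2w'(m)/H(m)<0$. So $S'<0$ just to the right of zero, and~(\ref{S}) rules out a first positive zero of $S'$. Thus $S$ is negative and decreasing on $(0,\infty)$.

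Now put $W(r)=f(m-r)\,[v(m+r)-v(m-r)]$. From~(\ref{vode}),
\[
W'(r)=f(m-r)\big[S(r)\,v(m+r)-L(m+r)-L(m-r)+2\ell\big].
\]
By what we have shown, the bracket is strictly decreasing in $r$. Moreover, $W(0)=0$ and
\[
|W(r)|\le(fv)(m+r)+(fv)(m-r)\to0\qquad\text{as }r\to\infty.
\]
So $W'$ is first positive and then negative, and $W>0$ on $(0,\infty)$. This is the second assertion for $a=m$.

Finally, let $a>m$. If $a-r\ge m$, the first assertion applies. Otherwise, $v(a-r)<v(2m-a+r)<v(a+r)$.
\end{proof}

\section{Concentration}

Increasing $\theta$ lengthens the right tail and shortens the left one. The next proposition shows that, for $\theta\ge0$, the net effect is a loss of concentration at every scale. Write $X_\theta$ for a $\mathrm{BN}(s/2+\theta,s/2-\theta)$ variable.

\begin{proposition}\label{prop.conc}
Let $s\ge s^*$ and $|\theta_1|<|\theta_2|<s/2$. For every $a_2\in\mathbb{R}$ there is $a_1\in\mathbb{R}$ such that
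\[
\Pr(|X_{\theta_1}-a_1|\le r)>\Pr(|X_{\theta_2}-a_2|\le r)\qquad\text{for all }r>0.
\]
\end{proposition}

\begin{proof}
By reflection, we may take $0\le\theta_1<\theta_2$. Suppose first that $\theta_1>0$. The derivative of $\Pr(|X-a|\le r)$ with respect to $a$ is $d_a(r)$, which is positive for $a\le m$. So we may also assume that $a_2\ge m(\theta_2)$.

Consider a path of centers $a=a(\theta)\ge m(\theta)$, and let a dot denote $\mathrm{d}/\mathrm{d}\theta$. By~(\ref{v}),
\[
\frac{\mathrm{d}}{\mathrm{d}\theta}\Pr(|X_\theta-a|\le r)=-d_a(r)\,[v(a+r)-\dot a]-f(a-r)\,[v(a+r)-v(a-r)].
\]
Set $T(m)=0$. By Propositions~\ref{prop.main} and~\ref{prop.v}, this derivative is negative for every $r>0$ in each of the cases
\[
\text{(A)}\quad \dot a=v(a+T(a)),\qquad\qquad\text{(B)}\quad a=m\ \text{ and }\ \dot a\le v(m).
\]
Indeed, in both cases $d_a(r)$ and $v(a+r)-\dot a$ have the same sign. It remains to construct a continuous, piecewise $C^1$ path $a\ge m$ on $[\theta_1,\theta_2]$ that ends at $a_2$ and satisfies (A) or (B) on each piece.

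The function $\chi(\theta)=\dot m(\theta)-v_\theta(m(\theta))$ is real analytic on $(0,s/2)$, because $m=\lambda^{-1}$ is analytic and $F_\theta(x)$ is jointly analytic. So $[\theta_1,\theta_2]$ splits into finitely many intervals, on each of which $\chi\ge0$ or $\chi\le0$. Working from right to left, it is enough to treat one such interval, which we again call $[\theta_1,\theta_2]$. With $z^+=\max(z,0)$, solve backwards the equation
\[
\dot z=v_\theta\big(m+z^++T_\theta(m+z^+)\big)-\dot m,\qquad z(\theta_2)=a_2-m(\theta_2)\ge0.
\]
The right side is continuous in $(\theta,z)$, since $T_\theta(a)$ is obtained by inverting the continuous, strictly monotone family $\Theta(a,\cdot)$. It exceeds $-\dot m$ everywhere, and it equals $-\chi$ for $z\le0$. These two facts bound a backward solution from above and from below. Peano's theorem therefore gives a solution on the whole interval.

If $\chi\ge0$, then $\dot z\le0$ wherever $z\le0$. Hence $z\ge0$ throughout, and $a=m+z$ satisfies (A). If $\chi\le0$, follow $a=m+z$ backwards until $z$ first vanishes, if it does, and take $a=m$ for all smaller $\theta$. The first part satisfies (A) and the second satisfies (B). This completes the case $\theta_1>0$.

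For $\theta_1=0$, apply this case twice. It gives a point $a'$ such that, for all $r>0$ and $0<\theta<\theta_2/2$,
\[
\sup_a\Pr(|X_\theta-a|\le r)>\Pr(|X_{\theta_2/2}-a'|\le r)>\Pr(|X_{\theta_2}-a_2|\le r).
\]
As $\theta\to0$, $f_\theta\to f_0$ in $L^1$. Since $f_0$ is symmetric and unimodal, the left side tends to $\Pr(|X_0|\le r)$. So $a_1=0$ has the required property.
\end{proof}

\section{Variance, Mean Deviation, and Entropy}

In Proposition~\ref{prop.conc}, one center $a_1$ serves for all radii. This orders several measures of spread at once.

\begin{proposition}\label{prop.spread}
For fixed $\alpha+\beta\ge s^*$, the following characteristics of $\mathrm{BN}(\alpha,\beta)$ are strictly increasing functions of $|\alpha-\beta|$:
\begin{enumerate}
\item[(i)] $\min_a\E|X-a|^p$ for each $p>0$, and in particular the variance and the mean deviation about the median;
\item[(ii)] the length of the shortest interval of any given probability in $(0,1)$;
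\item[(iii)] the Shannon entropy $-\int f\log f$.
\end{enumerate}
In particular, for each $n$, these characteristics of the normal order statistic $X_{j:n}$ increase strictly with $|j-(n+1)/2|$.
\end{proposition}

\begin{proof}
Let $|\theta_1|<|\theta_2|$, and write $f_i$ for the density of $X_{\theta_i}$. For (i), apply Proposition~\ref{prop.conc} with $a_2$ a minimizer for $X_{\theta_2}$, and use
\[
\E|X-a|^p=\int_0^\infty pr^{p-1}\Pr(|X-a|>r)\dd r.
\]
For (ii), take $a_2$ to be the center of the shortest interval for $X_{\theta_2}$. An interval of the same length then has larger probability for $X_{\theta_1}$, so it can be shortened.

For (iii), let $I_i(y)=\int(f_i-y)^+\dd x$. If $0<y<\max f_2$, the set $\{f_2\ge y\}$ is an interval $[a_2-r,a_2+r]$ with $r>0$. With the corresponding $a_1$, we get
\[
I_2(y)=\Pr(|X_{\theta_2}-a_2|\le r)-2ry<\Pr(|X_{\theta_1}-a_1|\le r)-2ry\le I_1(y).
\]
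For $y\ge\max f_2$, we have $I_2(y)=0\le I_1(y)$. Now use the identity
\[
z\log z-z=\int_0^\infty\frac{(z-y)^+-z\,\mathbf{1}_{\{y<1\}}}{y}\dd y,\qquad z>0.
\]
The absolute value of its integrand has integral at most $z+z|\log z|$, and $f_i\log f_i$ is integrable. Taking $z=f_i(x)$ and applying Fubini's theorem, we obtain
\[
\int f_1\log f_1-\int f_2\log f_2=\int_0^\infty\frac{I_1(y)-I_2(y)}{y}\dd y>0.
\]
The statement about order statistics is the case $s=n+1$, $\theta=j-(n+1)/2$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{arab}
I.~Arab, P.~E. Oliveira, and T.~Wiklund, \emph{Convex transform order of Beta distributions with some consequences}, arXiv:2005.08204 (2020).

\bibitem{birnbaum}
Z.~W. Birnbaum, \emph{On random variables with comparable peakedness}, Ann. Math. Statist., 19 (1948), pp.~76--81.

\bibitem{boucheron}
S.~Boucheron and M.~Thomas, \emph{Concentration inequalities for order statistics}, arXiv:1207.7209 (2012).

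\bibitem{critchley}
F.~Critchley and M.~C. Jones, \emph{Asymmetry and gradient asymmetry functions: density-based skewness and kurtosis}, Scand. J. Statist., 35 (2008), pp.~415--437.

\bibitem{david}
H.~A. David and R.~A. Groeneveld, \emph{Measures of local variation in a distribution: expected length of spacings and variances of order statistics}, Biometrika, 69 (1982), pp.~227--232.

\bibitem{eugene}
N.~Eugene, C.~Lee, and F.~Famoye, \emph{Beta-normal distribution and its applications}, Comm. Statist. Theory Methods, 31 (2002), pp.~497--512.

\bibitem{kovchegov}
Y.~Kovchegov, \emph{A new life of Pearson's skewness}, arXiv:2009.10305 (2020).

\bibitem{knpw}
Y.~Kovchegov, A.~Negr\'on, C.~Pertel, and C.~Wang, \emph{Extensions of true skewness for unimodal distributions}, arXiv:2209.11139 (2022).

\bibitem{lyon}
R.~F. Lyon, \emph{On the median of the beta distribution in relation to the median of the gamma distribution}, arXiv:2610.39202 (2026).

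\bibitem{macgillivray}
H.~L. MacGillivray, \emph{The mean, median, mode inequality and skewness for a class of densities}, Austral. J. Statist., 23 (1981), pp.~247--250.

\bibitem{owen}
D.~B. Owen, \emph{Tables for computing bivariate normal probabilities}, Ann. Math. Statist., 27 (1956), pp.~1075--1090.

\bibitem{polya}
G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis II}, Springer, 1976.

\bibitem{rego}
L.~C. R\^ego, R.~J. Cintra, and G.~M. Cordeiro, \emph{On some properties of the beta normal distribution}, arXiv:2206.00762 (2022).

\bibitem{runnenburg}
J.~Th. Runnenburg, \emph{Mean, median, mode}, Statist. Neerlandica, 32 (1978), pp.~73--79.

\bibitem{sampford}
M.~R. Sampford, \emph{Some inequalities on Mill's ratio and related functions}, Ann. Math. Statist., 24 (1953), pp.~130--132.

\bibitem{vanzwet}
W.~R. van Zwet, \emph{Mean, median, mode II}, Statist. Neerlandica, 33 (1979), pp.~1--5.

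\bibitem{wu}
Z.~Wu and T.~Tong, \emph{orderStatMoments: exact means, variances, and covariances of order statistics in R}, arXiv:2611.19980 (2026).

\end{thebibliography}
}

\end{document}
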